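# Exact learning curves for the zero temperature asymmetric kinetic Ising model: inference from one deterministic orbit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the couplings of a kinetic Ising model can be learnt when the dynamics has no noise. The model has $N$ spins, independent Gaussian couplings, parallel updates and no external field. One orbit of length $\alpha N$ is observed from a random initial state. For every $\alpha>0$ we prove exact formulas, as $N\to\infty$, for the minimal mean squared error, the entropy of the orbit and the cumulative prediction error. For large $\alpha$ the optimal error is about $2.98/\alpha^2$. For $\alpha>1$ we also prove the predicted error of the mean field estimator with a vanishing ridge, which is about $0.88/(\alpha-1)$. If unrestricted feedback fields may be applied, the optimal error is within a constant factor of $4^{-\alpha}$.

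## 1. Introduction

We consider $N$ Ising spins with the zero temperature parallel dynamics
$$\sigma_i(t+1)=\operatorname{sign}h_i(t),\qquad h_i(t)=\sum_{j\ne i}J_{ij}\sigma_j(t).\tag{1}$$
The $J_{ij}$ are independent $\mathcal N(0,1/N)$ variables, and $\sigma(0)$ is uniform and independent of them. The diagonal of $J$ is kept only for convenience. We want to learn $J$ from $\sigma(0),\dots,\sigma(T)$, where $T=\lfloor\alpha N\rfloor$.

At positive temperature, Bachschmid-Romano and Opper [1] used replicas to compute the error of the exact mean field (EMF) estimator of Mézard and Sakellariou [2]. They treated successive states as independent Gaussian patterns with a random correlation matrix $C$. They found that the coefficient of the optimal $1/\alpha$ decay vanishes with the temperature, and inferred that a faster law takes over in the limit. The learning curve in that limit was left open.

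The noiseless perceptron was solved by replicas for independent isotropic patterns [3] and studied for correlated ones [4]. The isotropic Bayes formula is proved in [5]. Rigorous asymptotics are also known for some dependent data, such as autoregressive designs [6] and block dependent or mixing samples [7]. These results do not cover (1). Given $J$ and $\sigma(0)$ the orbit is not random, and its patterns are generated by the very couplings to be learnt. The orbit also ends in a cycle, after which nothing more is learnt; the usual estimates of when this happens rely on an annealed approximation [8].

We prove the complete Bayes learning curve for (1). It is the curve suggested by the independent pattern picture of [1], although the dynamics has no noise to justify that picture. The proof replaces thermal noise by the observer's uncertainty. The spins which cannot yet be predicted can be resampled by changing $J$ by only $O(1)$ in Frobenius norm. We show that this resampling determines the correlations of the following states, and that it creates new unpredictable spins.

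The other tools are adapted from earlier work: Hamilton–Jacobi equations for inference [9], Gaussian conditioning [10], and Gaussian limits for projections [11] obtained through a Stein identity [12]. The linear description of correlations appears in [1, 2] and is developed for general recurrent networks in [13]. The theorems are stated in section 5.

## 2. Estimators

Let $\mathcal F_t$ be generated by $\sigma(0),\dots,\sigma(t)$, and let $w_i$ be $\sqrt N$ times row $i$ of $J$. Given $\mathcal F_t$, the rows are independent. The law $\mu_{i,t}$ of $w_i$ is the standard Gaussian measure $\gamma$ conditioned on the cone
$$\Omega_{i,t}=\Big\{w:\ \sigma_i(s+1)\sum_{j\ne i}w_j\sigma_j(s)>0\ \text{ for all } s<t\Big\}.$$
The smallest mean squared error of any estimator is attained by the posterior mean:
$$\varepsilon_N=N^{-1}\,\mathbb E\big\|J-\mathbb E[J\mid\mathcal F_T]\big\|_F^2 .$$

Put $a=\sqrt{2/\pi}$. Let $X$ and $X_+$ have columns $\sigma(t)/\sqrt N$ and $\sigma(t+1)/\sqrt N$, for $t<T$. The EMF estimator with ridge $\lambda>0$ is
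$$\hat J_\lambda=a^{-1}X_+X^\top(XX^\top+\lambda I)^{-1}.$$

**Conventions.** We fix $\alpha_0>\alpha$ and consider times up to $\alpha_0N$, often in windows of fixed length $n$. The constants $K,c>0$ and $\rho<1$ may change from line to line and do not depend on $N$ or $n$. Terms $o(1)$ vanish as $N\to\infty$ at fixed $n$, uniformly in time. "With overwhelming probability" (w.o.p.) means with probability $1-O(N^{-p})$ for every $p$.

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, $\|\cdot\|$ for the operator norm, and $d$ for the bounded Lipschitz distance between laws. $Z$ is standard normal, $\Phi$ is its distribution function, and $H_2$ is the binary entropy in nats.

A measure $\mu$ is *strongly log-concave* if $d\mu/d\gamma$ is log-concave. This holds for every $\mu_{i,t}$. Such a measure is a 1-Lipschitz image of $\gamma$ [14]. It therefore has covariance at most $I$, and it inherits the Gaussian Poincaré, concentration and transport inequalities [15]. In particular, for every event $E$,
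$$W_2\big(\mu(\cdot\mid E),\mu\big)^2\le2\log\big(1/\mu(E)\big).\tag{2}$$

Given $\sigma(0)$ and the other rows, the possible cones $\Omega_{i,t}$ partition $\mathbb R^N$ into at most $2^t$ cells. Hence $\mathbb P(\gamma(\Omega_{i,t})<2^{-t}e^{-x})\le e^{-x}$, and w.o.p. all $\mu_{i,t}$ have differential entropy at least $-KN$. Since Gaussians maximise entropy at given covariance,
$$\operatorname{tr}\operatorname{Cov}(\mu_{i,t})\ge c\quad\text{for all }i,t,\text{ w.o.p.}\tag{3}$$

We also use *deconvolution*. If $\zeta$ is independent of $Z$ and the law of $\zeta+\sqrt v\,Z$ tends to $\mathcal N(0,1)$, then $\limsup v\le1$ and $d(\operatorname{Law}\zeta,\mathcal N(0,(1-v)_+))\to0$. This follows by dividing characteristic functions.

## 3. Learning curves from an auxiliary Gaussian channel

By symmetry it suffices to study $w=w_1$, whose posterior is $\mu_t=\mu_{1,t}$. Let $M$ be $J$ with its first row and its diagonal set to zero.

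We call a matrix $M$ *stable* if $\|M\|\le4$ and
$$\|D_LM\cdots D_1M\|\le1/3$$
for all diagonal $D_j$ with entries in $[0,1]$ and $\|D_j-aI\|_F^2\le\eta_0N$. Appendix A gives absolute constants $L,\eta_0$ for which our $M$ is stable w.o.p. On the exceptional event we use the zero matrix in the definitions below.

For stable $M$ we have $\|(aM)^k\|\le K\rho^k$. Define
$$C=(1-a^2)\sum_{j\ge0}(aM)^j(aM^\top)^j,\qquad A_k=(aM)^kC .\tag{4}$$
These are the stationary covariances of the linear process $x\mapsto aMx+{}$white noise of variance $1-a^2$. They satisfy $\|A_k\|\le K\rho^k$ and, for stable $M,M'$,
$$\|A_k(M)-A_k(M')\|_F\le K\rho^k\|M-M'\|_F .$$

For $r=(r_*,r_0,r_1,\dots)\in\ell^2$ put
$$\Lambda_r=r_*I+\tfrac12\sum_{k\ge0}r_k(A_k+A_k^\top).$$
Let $\mathcal R$ be the convex set of those $r$, in a large fixed ball, for which $\Lambda_r\succeq0$ for every stable matrix.

Let $\mathcal I(\mu,\Lambda)$ be the mutual information between $w\sim\mu$ and $Y=\Lambda^{1/2}w+z$, where $z\sim\gamma$. With $\Sigma=\operatorname{Cov}(w\mid Y)$ and $\bar\Sigma=\mathbb E_Y\Sigma$, its derivatives in symmetric directions $A,A'$ are [16]
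$$\partial_A\mathcal I=\tfrac12\operatorname{Tr}(A\bar\Sigma),\qquad\partial_A\partial_{A'}\mathcal I=-\tfrac12\mathbb E_Y\operatorname{Tr}(A\Sigma A'\Sigma).\tag{5}$$
Our free energy and order parameters are
$$f_t(r)=\frac{\mathcal I(\mu_t,\Lambda_r)-\log\gamma(\Omega_{1,t})}N,\qquad v=2\nabla f_t .$$
Thus $v_*=\operatorname{tr}\bar\Sigma$ and $v_k=\operatorname{tr}(\bar\Sigma A_k)$, and $v$ is $K$-Lipschitz in $r$. Since $\mathcal I\le KN$, the argument for (3) gives $v_*\ge c$ and $v_0\ge c$ w.o.p. At $r=0$ and $t=T$,
$$\varepsilon_N=\mathbb Ev_*,\qquad N^{-2}H\big(\sigma(1),\dots,\sigma(T)\mid\sigma(0)\big)=\mathbb Ef_T(0).\tag{6}$$

The entropy of a spin whose field has unexplained variance $v$ is
$$\mathcal H(v)=\mathbb E\,H_2\Big(\Phi\big(Z\sqrt{(1-v)/v}\big)\Big).$$
The function $H_2\circ\Phi$ is an even Schwartz function which decreases on $(0,\infty)$ and has a nondegenerate maximum. So $\mathcal H$ is smooth on $(0,1]$ with $\mathcal H'>0$, and we extend it to $(0,\infty)$ with these properties. Rescaling the integral gives, as $v\to0$,
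$$\mathcal H(v)\sim\kappa\sqrt v,\qquad\mathcal H'(v)\sim\frac{\kappa}{2\sqrt v},\qquad\kappa=\frac1{\sqrt{2\pi}}\int H_2(\Phi(x))\,dx\approx0.7206.\tag{7}$$

**Proposition 1.** *Every sequence $N\to\infty$ has a subsequence along which $f_{\lfloor\alpha N\rfloor}(r)$ and $v$ converge, in finite dimensional distributions, to continuous random functions of $(\alpha,r)$. Almost surely, for all interior $r$ and all $\alpha_1<\alpha_2<\alpha_0$,*
$$\Big|f(\alpha_2,r)-f(\alpha_1,r)-\int_{\alpha_1}^{\alpha_2}\mathcal H(v_0)\,d\alpha\Big|\le K\int_{\alpha_1}^{\alpha_2}\sum_{k\ge1}v_k^2\,d\alpha .\tag{8}$$

The proof is in appendix E. The right side contains the delayed correlations which are neglected in [1]. They enter only quadratically, and this lets us eliminate them.

**Lemma 2.** *Suppose that $p=v(0,r^\circ)$ has $p_k=0$ for all $k\ge1$. Let $r(\alpha)$ be $r^\circ$ with the coordinate $r_0$ decreased by $2\alpha\mathcal H'(p_0)$. As long as this path stays in the interior of $\mathcal R$,*
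$$v(\alpha,r(\alpha))=p,\qquad f(\alpha,r(\alpha))=f(0,r^\circ)+\alpha\big[\mathcal H(p_0)-p_0\mathcal H'(p_0)\big].$$

*Proof.* For small $x\in\ell^2$ put
$$U(\alpha,x)=f(\alpha,r(\alpha)+x)-\alpha\big[\mathcal H(p_0)-p_0\mathcal H'(p_0)\big]-p\cdot x/2 .$$
Then $\nabla U=(v-p)/2$ is Lipschitz in $x$. Taylor's formula and (8) give $|\partial_\alpha U|\le K|\nabla U|^2$ for almost every $\alpha$.

Suppose $\nabla U(\alpha_1,0)=0$. Let $E$ be the maximum of $|\nabla U(\alpha,0)|$ on $[\alpha_1,\alpha_1+\tau]$, attained at $\alpha_2$. For $x=\lambda\nabla U(\alpha_2,0)$,
$$\lambda E^2-K\lambda^2E^2\le U(\alpha_2,x)-U(\alpha_2,0)\le K\lambda^2E^2+K\tau E^2 .$$
Choosing first $\lambda$ and then $\tau$ small forces $E=0$. Iterating from $\alpha_1=0$ shows that $\nabla U(\alpha,0)=0$ throughout, so $U(\alpha,0)$ is constant. ∎

## 4. Statistics of correlations along the orbit

Call a time $t$ *uncertain* if at least $\delta N$ sites satisfy $\mathbb P(\sigma_i(t+1)=1\mid\mathcal F_t)\in[\delta,1-\delta]$. The small constant $\delta$ is fixed in appendix D.

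At such a time put $y_i=\sigma_i(t+1)$ for $i\ge2$, and $y_1=1$. Consider a site $i\ge2$ which satisfies the condition above. By (2), its two posteriors given $y_i=\pm1$ have a coupling with $\mathbb E|w_i^+-w_i^-|^2\le8\log(1/\delta)$. On an extended probability space we may draw this pair independently of $y_i$, given $\mathcal F_t$, and set $w_i=w_i^{y_i}$. Call the row *free* if $|w_i^+-w_i^-|^2\le16\log(1/\delta)$.

Let $\mathcal B_t$ be generated by $\mathcal F_t$, the pairs of the free rows, and all the other rows $i\ge2$. Given $\mathcal B_t$, the $y_i$ and $w\sim\mu_t$ are independent. We write $\mathbb E_y$ for the average over $y$, and $m_1=\mathbb E_yy$. Then
$$M=M(y)=\bar M+\operatorname{diag}(y-m_1)\Delta,\tag{9}$$
where $\bar M$ and $\Delta$ are $\mathcal B_t$-measurable and the rows of $\Delta$ have norm at most $K/\sqrt N$. In particular $\|M-\bar M\|_F\le K$. W.o.p. at least $\delta N/3$ rows are free, so that $|m_1|^2\le(1-\delta^2)N$.

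An *orbit from $y$* is a sequence of spin vectors $z_s$ with $z_1=y$ and $z_{s+1}=\operatorname{sign}(M(y)z_s)$, except that the first coordinates are arbitrary. The true sequence $\sigma(t+s)$ is one.

**Proposition 3.** *There are $\delta,n_*,K,\rho$, depending only on $\alpha_0$, for which the following hold.*

*(a) W.o.p., any $n_*$ consecutive times up to $\alpha_0N$ include an uncertain one.*

*(b) Fix $n$. W.o.p., at each uncertain time $\bar M$ is stable, and there are $\mathcal B_t$-measurable vectors $m_s$ and maps $y\mapsto x_s\in\{\pm1\}^N$, $s\le n$, with the following properties. Write $\tilde x_s=x_s-m_s$.*

1. *With probability $1-o(1)$ in $y$, every orbit from $y$ has $|z_s-x_s|=o(\sqrt N)$.*
2. *$\|\mathbb E_y\tilde x_s\tilde x_s^\top\|_F=o(N)$, and $\operatorname{Var}_y(\tilde x_{s'}^\top A\tilde x_s/N)=o(1)$ uniformly over $\|A\|\le1$.*
3. *$|m_s|\le(K\rho^s+o(1))\sqrt N$. For $s\ge s'$ and uniformly over $\|A\|\le1$,*
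$$N^{-1}\mathbb E_y\,\tilde x_{s'}^\top A\tilde x_s=\operatorname{tr}\big(A\,A_{s-s'}(\bar M)\big)+O(\rho^{s'})+o(1).$$

*(c) $\mathbb E\big[1_{t\text{ uncertain}}\;d\big(\operatorname{Law}(h_1(t+s)\mid\mathcal B_t),\mathcal N(0,1)\big)\big]\le K\rho^s+o(1)$.*

The proof occupies appendices A–D. Part (a) excludes, in particular, that the orbit closes in linear time.

We need two further facts about (4). First, let $0\preceq\Sigma\preceq I$ with $\operatorname{tr}\Sigma\ge c$. The Toeplitz matrix with entries $\operatorname{tr}(\Sigma A_{|s-s'|})$ has symbol $(1-a^2)\operatorname{tr}(\Sigma F_\omega F_\omega^*)$, where $F_\omega=(I-aMe^{i\omega})^{-1}$. Both $F_\omega$ and its inverse are bounded, so
$$cI\preceq\big(\operatorname{tr}(\Sigma A_{|s-s'|})\big)_{s,s'}\preceq KI.\tag{10}$$

Second, normalised traces of polynomials in $M,M^\top$ converge to those of a circular element, whose law is invariant under multiplication by a phase [17]. Hence the spectral distribution of $C$ tends to a law $\nu$ with mean one and compact support in $[1-a^2,\infty)$. Phase invariance also gives
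$$\operatorname{tr}\big(g(C)A_k\big)\to0\qquad(k\ge1,\ g\text{ continuous}).\tag{11}$$

The function $S(x)=\int(1+xs)^{-1}\nu(ds)$ solves the equation found in [1] and derived by free probability in [18]. With our normalisation it reads
$$S(x)=\frac{S(a^2xS(x))}{1+(1-a^2)x}.$$
We use it only to evaluate $C_{-1}=\int s^{-1}\nu(ds)\approx1.55$ numerically.

## 5. Results

**Theorem 1 (Bayes learning curve).** *Consider the model (1). For every $\alpha>0$ the equations*
$$v=\int\frac{s\,\nu(ds)}{1+Rs},\qquad R=2\alpha\,\mathcal H'(v)\tag{12}$$
*have exactly one solution $(R,v(\alpha))$ with $R>0$. As $N\to\infty$,*
$$\varepsilon_N\to\varepsilon_{\rm Bayes}=\int\frac{\nu(ds)}{1+Rs},$$
$$N^{-2}H\big(\sigma(1),\dots,\sigma(T)\mid\sigma(0)\big)\to\frac12\int\log(1+Rs)\,\nu(ds)-\frac{Rv}2+\alpha\mathcal H(v).$$
*The expected total number of spins mispredicted up to time $T$ by the optimal one step predictor, divided by $N^2$, tends to $\pi^{-1}\int_0^\alpha\arcsin\sqrt{v(\alpha')}\,d\alpha'$. Finally,*
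$$\varepsilon_{\rm Bayes}\sim\frac{C_{-1}}{\kappa^2\alpha^2}\qquad(\alpha\to\infty).$$

*Proof.* The function $R-2\alpha\mathcal H'(v(R))$ is negative at zero and, by (7), positive for large $R$. Let $R$ be any root.

At time zero $f_0(r)=\frac12\operatorname{tr}\log(I+\Lambda_r)$. Take $r^\circ_*=\eta>0$, $r^\circ_0=R$ and all other coordinates zero. By (11), Lemma 2 applies with
$$p_*=\int\frac{\nu(ds)}{1+\eta+Rs},\qquad p_0=\int\frac{s\,\nu(ds)}{1+\eta+Rs}.$$
The path reaches $r_0=0$ at time $R/(2\mathcal H'(p_0))$, which tends to $\alpha$ as $\eta\to0$.

By continuity, every subsequential limit has the stated values of $f$, $v_*$ and $v_0$ at $(\alpha,0)$, and has $v_k=0$ there for $k\ge1$. The tail bound before (3) gives uniform integrability, so (6) yields the first two limits. The error formula is strictly decreasing in $R$, which proves uniqueness.

The prediction formula is derived at the end of appendix E. As $\alpha\to\infty$ we have $R\to\infty$ and $Rv\to1$. Then (7) gives $R\sim\kappa^2\alpha^2$, and $\varepsilon_{\rm Bayes}\sim C_{-1}/R$. ∎

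The next result, proved in appendix F, establishes the replica formula of [1] at zero temperature.

**Theorem 2 (mean field estimator).** *For the model (1) with $\alpha>1$, put*
$$\varepsilon_{\rm EMF}=\Big(\frac\pi2-1\Big)\frac{C_{-1}}{\alpha-1}.$$
*For every $\eta>0$,*
$$\lim_{\lambda\downarrow0}\limsup_{N\to\infty}\mathbb P\big(\big|N^{-1}\|\hat J_\lambda-J\|_F^2-\varepsilon_{\rm EMF}\big|>\eta\big)=0 .$$

For large $\alpha$ both estimators therefore pay the same factor $C_{-1}$ for the equal time correlations. Their ratio $\varepsilon_{\rm Bayes}/\varepsilon_{\rm EMF}$ is about $3.37/\alpha$. The one step prediction error is about $0.442/\alpha$, as for uncorrelated patterns [3].

Feedback removes the correlations altogether. Exponential decay under adaptive queries or thresholds is known for a single perceptron [19, 20]. In appendix G we obtain the optimal error for the network up to a constant factor.

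**Theorem 3 (feedback).** *Allow arbitrary $\mathcal F_t$-measurable fields, of unrestricted size, to be added to $h(t)$ in (1). Every such policy has $\varepsilon_N\ge4^{-\alpha}$. The policy which subtracts the posterior median of each $h_i(t)$ has $\limsup_N\varepsilon_N\le K4^{-\alpha}$, with an absolute constant $K$.*

## 6. Outlook

All our limits take $N\to\infty$ at fixed $\alpha$. Whether the constant $C_{-1}/\kappa^2$ persists for $T\gg N$ would require a quantitative form of Proposition 3. Theorem 2 removes the ridge only after the thermodynamic limit; exchanging the two limits needs a bound on the smallest singular value of $X$. It would also be interesting to find the optimal exponent in Theorem 3 when the feedback has limited power.

## Appendix A. Stability of the coupling matrix

We show that w.o.p. $M$ is *strictly stable*, meaning stable with $3$ and $1/4$ in place of $4$ and $1/3$.

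Bai and Yin [21] proved that $\limsup_N\|J^k\|\le k+1$ almost surely. The map $J\mapsto J^k$ is Lipschitz on $\{\|J\|\le3\}$. Gaussian concentration thus gives, w.o.p., $\|J\|\le5/2$ and $\|J^k\|\le k+2$ for $k\le L$.

For fixed unit vectors $u,u'$, orthogonal invariance gives $\mathbb E\,u^\top J^ku'=o(1)$. So the event $|u^\top J^ku'|>\epsilon$, $\|J\|\le3$ has probability at most $2e^{-c_k\epsilon^2N}$. Take a union bound over nets of sparse vectors. For $\eta_0$ small, w.o.p. all submatrices of $J^k$, $1\le k\le L$, with at most $\sqrt{\eta_0}N$ rows and columns have norm at most $4\epsilon$.

Write $D_j=aI+E_j+E_j'$, where $\|E_j'\|\le\eta_0^{1/4}$ and $E_j$ has at most $\sqrt{\eta_0}N$ nonzero entries, each bounded by one. Expand $D_LJ\cdots D_1J$. The terms with no $E'_j$ and at most one $E_j$ sum to at most $a^{L-1}(L+2)^3$, which is below $1/8$ for large $L$. Every other term contains an $E'_j$ or one of the small submatrices. Their sum is below $1/16$ for small $\epsilon$ and $\eta_0$.

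Deleting the first row changes one entry of each $D_j$, and the diagonal of $J$ has norm $o(1)$ w.o.p. After halving $\eta_0$, the claim for $M$ follows.

Now consider (9). W.o.p. $M(y)$ is strictly stable with conditional probability at least $1/2$. For every fixed vector $u$ we have $\mathbb E_y|u^\top(M(y)-\bar M)|^2\le K|u|^2/N$. Telescope the product, keeping the factors $\bar M$ on the left. For each unit $u$ and each choice of the $D_j$, this gives a strictly stable $M(y)$ with
$$u^\top D_L\bar M\cdots D_1\bar M=u^\top D_LM(y)\cdots D_1M(y)+O(N^{-1/2}).$$
The same holds for $u^\top\bar M$. Hence $\bar M$ is stable.

## Appendix B. The reference process

### B.1 Definition

Fix parameters $m_1\in[-1,1]^N$ with $|m_1|^2\le(1-\delta^2)N$, and vectors $b_s,b_s'$ of norm at most $K\sqrt N$. Let $x_1=y$ have independent spins with mean $m_1$, and put
$$k_s=u_s+b_s+b_s'\circ\tilde x_1,\qquad x_{s+1}=\operatorname{sign}k_s,\qquad\tilde x_s=x_s-m_s,$$
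where $\circ$ is the entrywise product.

In the *independent site process*, the sequences $(u_{s,i})_s$ are independent over $i$, independent of $y$, and have law $\mathcal N(0,Q)$. Here $m_s=\mathbb Ex_s$ and $Q_{ss'}=\mathbb E\,\tilde x_s\cdot\tilde x_{s'}/N$ are defined recursively. Let $q_s=|m_s|^2/N$, and let $\mathcal L_s$ be the law of $k_s$ at a uniformly chosen site.

Write $u_s=\hat u_s+\sqrt{1-\theta_s}\,e_s$, where $\hat u_s$ is the regression on $u_1,\dots,u_{s-1}$ and $e_s$ is standard Gaussian. Then $\theta_1=q_1$ and $\theta_s\ge q_s$.

The number $1-\theta_{s+1}$ is the squared distance of $\tilde x_{s+1}$ from the span of $\tilde x_1,\dots,\tilde x_s$ in site averaged $L^2$. These vectors are functions of $(y,u_{<s})$. So $1-\theta_{s+1}$ is at least the mean conditional variance of $x_{s+1}$ given $(y,u_{<s})$. With $\psi_\theta(z)=2\Phi(z/\sqrt{1-\theta})-1$ and $\zeta_s=k_s-\sqrt{1-\theta_s}\,e_s$ at a uniform site, this says
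$$\theta_{s+1}\le\mathbb E\,\psi_{\theta_s}(\zeta_s)^2,\qquad\text{where}\quad\mathbb E\zeta_s^2\le\theta_s+(|b_s|^2+|b_s'|^2)/N.\tag{B1}$$
By induction, $1-\theta_s$ is bounded below for $s\le n$, uniformly in the parameters. Hence $Q^{-1}$ and the densities of the $\mathcal L_s$ are bounded by constants $K_n$.

In the *matrix process* we keep the same $m_s$ and set $u_s=G\tilde x_s$ for a matrix $G$. We define $e_s$ from $u_1,\dots,u_s$ by the same linear formula as before. Put $\phi_s=\phi(e_s)$ entrywise, where $\phi(z)=\operatorname{sign}z-az$.

**Lemma B1.** *Let $G$ have the law of $J$. With probability $1-o(1)$, uniformly in the parameters, the following hold for $s,s'\le n$:*

1. *$\|\mathbb E_y\tilde x_s\tilde x_s^\top\|_F\le N^{0.6}$;*
2. *$\|\mathbb E_y\phi_s\phi_{s'}^\top-(1-a^2)\delta_{ss'}I\|_F=o(\sqrt N)$;*
3. *with probability $1-o(1)$ in $y$, the empirical law of $k_s$ is within $o(1)$ of $\mathcal L_s$;*
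4. *$N^{-1}\sum_id(\operatorname{Law}_ye_{s,i},\mathcal N(0,1))=o(1)$ and $\mathbb E_y|u_s-e_s|^2\le(2\theta_s+o(1))N$.*

*Proof.* Run two replicas with independent $y^1,y^2$ and the same $G$. Put $\mathbf Q=Q\oplus Q$ and $\epsilon_N=N^{-0.45}$. Up to step $s$, let $\hat Q$ and $\hat U$ be the Gram matrices, divided by $N$, of the $\tilde x$'s and of the $u$'s.

We claim that w.o.p. both equal $\mathbf Q+O(\epsilon_N)$. For $\hat Q$ at $s=1$ this is Hoeffding's inequality. Suppose it holds for $\hat Q$ up to step $s$. Each $\tilde x$ depends on $G$ only through earlier $u$'s. So $G$ maps their Gram–Schmidt orthonormalisation to independent Gaussian vectors. This gives $\hat U=\hat Q+O(\epsilon_N)$ and $\max|u_{s,i}|\le\log N$ w.o.p.

Multiplying the successive conditional densities of the $u$'s, the log density of the matrix process relative to the independent site process is
$$-\tfrac N2\Big[\log\det\hat Q-\log\det\mathbf Q+\operatorname{Tr}\big((\hat Q^{-1}-\mathbf Q^{-1})\hat U\big)\Big].$$
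The first order terms cancel, so on the preceding event this is at most $K_nN\epsilon_N^2$. Hoeffding's inequality, with a larger constant, therefore transfers from the independent site process. It shows that averages of bounded site functions are within $O(\epsilon_N)$ of their means w.o.p. This proves the claim at step $s+1$. It also proves item 3, in fact w.o.p. jointly in $(G,y)$.

Item 1 follows by Markov's inequality, since the squared norm has mean $\mathbb E(\tilde x_s^1\cdot\tilde x_s^2)^2=O(N^{1.1})$. The second half of item 4 follows from the estimate on $\hat U$.

Given the earlier steps, the pairs $(e^1_{s,i},e^2_{s,i})$ are independent Gaussians. W.o.p. their means and covariances are within $O(\epsilon_N\log N)$ of $(0,I)$. Testing against $\chi(e^1_{s,i})\chi(e^2_{s,i})$, for bounded $\chi$ with $\mathbb E\chi(Z)=0$, gives the first half of item 4.

Since $\mathbb E\phi(Z)=\mathbb EZ\phi(Z)=0$, the expectation of $\phi(e^1)\phi(e^2)$ vanishes at $(0,I)$ together with its gradient in the mean and covariance. Thus $\phi_s^1\cdot\phi_s^2$ has conditional mean $O(N^{0.11})$ and conditional variance $(1-a^2)^2N+o(N)$. Consequently
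$$\mathbb E\|\mathbb E_y\phi_s\phi_{s'}^\top\|_F^2=\mathbb E(\phi_s^1\cdot\phi_s^2)(\phi_{s'}^1\cdot\phi_{s'}^2)=\delta_{ss'}(1-a^2)^2N+o(N).$$
Together with $\mathbb E|\phi_s|^2=(1-a^2)N+o(N)$, this gives item 2. Exceptional events do not affect these means, because all moments involved are polynomially bounded. ∎

### B.2 Comparison with the orbit

At an uncertain time choose successively $b_s=\bar Mm_s$ and $b_s'=\Delta m_s$. Round every parameter towards zero to a multiple of $N^{-2}$ when it is chosen. This changes the fields by $o(1)$ and the law of $y$ by at most $1/N$ in total variation, so we suppress it in the notation.

There are at most $\exp(K_nN\log N)$ rounded parameter values. For each of them, Gaussian concentration puts $J$ within Frobenius distance $\log N$ of a matrix satisfying Lemma B1, except with probability $\exp(-\frac12N\log^2N)$. W.o.p. this holds for all values at once, including the one determined by $\mathcal B_t$. Since $\|J-\bar M\|_F\le K$ w.o.p., we may choose such a $G$, measurably in $\mathcal B_t$, with $\|G-\bar M\|_F\le2\log N$. The maps $x_s(y)$ of Proposition 3 are its matrix process.

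By (9), $M(y)x_s-k_s=(M(y)-G)\tilde x_s$. Its norm is at most $|(\bar M-G)\tilde x_s|+2|\Delta\tilde x_s|$. By item 1, this has second moment $O(N^{0.6}\log^2N)$. Hence there is a set $\mathcal Y$ of probability $1-o(1)$ on which these errors are $o(\sqrt N)$ and item 3 holds.

Let $y\in\mathcal Y$, and let $y'$ differ from it in at most $N^{2/3}$ sites. Then $\|M(y')-M(y)\|_F=o(1)$. We claim that every orbit from $y'$ satisfies
$$|z_s-x_s(y)|+|M(y')z_s-k_s(y)|=o(\sqrt N),\qquad s\le n.\tag{B2}$$
This follows by induction from the bounded density of $\mathcal L_s$ and the inequality
$$\#\{i:\operatorname{sign}k_i\ne\operatorname{sign}k_i'\}\le\#\{i:|k_i|\le\eta\}+|k-k'|^2/\eta^2,\qquad\eta>0.\tag{B3}$$

By concentration for product measures [15], the $N^{2/3}$ Hamming neighbourhood of a set whose probability is bounded below has overwhelming probability. This has two consequences.

First, w.o.p. the empirical law of $h(t+s)$ is within $o(1)$ of $\mathcal L_s$.

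Second, any two subsets of $\mathcal Y$ with probabilities bounded below contain points $y,y'$ at distance at most $N^{2/3}$. By (B2), $|x_s(y)-x_s(y')|=o(\sqrt N)$ for these points. So $\tilde x_{s'}^\top A\tilde x_s/N$ has variance $o(1)$, uniformly over $\|A\|\le1$. We have proved (b1) and (b2).

### B.3 Relaxation

**Lemma B2.** *There are $\epsilon,n_0,K,\rho$, depending only on $\delta$, with the following property. If $d(\mathcal L_s,\mathcal N(0,1))\le2\epsilon$ for $s\le n_0$, then $\theta_s\le K\rho^s+o(1)$ for all $s\le n$, and (b3) holds.*

*Proof.* We have $\mathbb E\psi_\theta(\sqrt\theta Z)^2=\frac2\pi\arcsin\theta$. By (B1) and deconvolution, as long as $\theta_s\le1-\delta^2$ and $s\le n_0$,
$$\theta_{s+1}\le\tfrac2\pi\arcsin\theta_s+o_\epsilon(1),$$
where the last term vanishes with $\epsilon$. Since $\frac2\pi\arcsin\theta<\theta$ on $(0,1)$, we can choose $n_0$ and $\epsilon$ so that $\theta_{n_0}$ is below any prescribed constant.

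Next, $m_{s+1,i}=\mathbb E\psi_{q_s}(b_{s,i}+b'_{s,i}\tilde x_{1,i})$ and $|b'_{s,i}|\le K\sqrt{q_s}$. For small $q_s$, Taylor's formula gives
$$m_{s+1}=D_s\bar Mm_s+O(q_s\sqrt N),\qquad D_s=\operatorname{diag}\big(\psi_{q_s}(b_{s,i})/b_{s,i}\big).$$
The entries of $D_s$ lie in $[0,1]$, and $\|D_s-aI\|_F^2\le Kq_sN$. Stability of $\bar M$ gives $|m_{s+L}|\le(1/3+K\sqrt{q_s})|m_s|$. So $q_s$ stays small after $n_0$ and decays geometrically.

Using $|\psi_\theta(z)|\le a|z|/\sqrt{1-\theta}$ in (B1), we get $\theta_{s+1}\le0.8(\theta_s+Kq_s)$ whenever $\theta_s\le0.2$. Hence $\theta_s$ decays geometrically too.

By item 4 of Lemma B1,
$$\mathbb E_y|k_s-e_s|^2\le(K\rho^s+o(1))N.\tag{B4}$$
The same bound holds for $k_s-\bar Mx_s=(G-\bar M)\tilde x_s+b_s'\circ\tilde x_1$. By (B3) and item 4 it also holds for $\phi(k_s)-\phi_s$, with a larger $\rho$.

Since $x_{s+1}=ak_s+\phi(k_s)$, we obtain $x_{s+1}=a\bar Mx_s+\phi_s$ up to an error of this size. Iterating,
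$$\mathbb E_y\Big|\tilde x_s-\sum_{j<s}(a\bar M)^{s-1-j}\phi_j\Big|^2\le(K\rho^s+o(1))N .$$
Item 2 of Lemma B1 now gives (b3). ∎

## Appendix C. Gaussian fluctuations of the posterior fields

**Lemma C1.** *Assume (b2). Let $\xi$ be independent of $y$, with a centred strongly log-concave law of covariance $\Sigma$. With probability $1-o(1)$ in $y$, the joint law of*
$$\big(\xi\cdot\tilde x_s/\sqrt N\big)_{s\le n},\qquad\big(\xi\cdot m_s/\sqrt N\big)_{s\le n}$$
*is within $o(1)$ of that of an independent pair $(g,B)$. Here $B$ has the law of the second vector, and $g\sim\mathcal N(0,V)$ with $V_{ss'}=\mathbb E_y\tilde x_s^\top\Sigma\tilde x_{s'}/N$. The estimate is uniform in the law of $\xi$.*

*Proof.* The vector $\xi$ is a 1-Lipschitz function of a Gaussian vector. The Gaussian covariance identity [12] therefore gives a random matrix $\tau$, independent of $y$, with
$$\|\tau\|\le1,\qquad\mathbb E[\xi F(\xi)]=\mathbb E[\tau\nabla F(\xi)].$$

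Let $x$ and $m$ be fixed linear combinations of the $\tilde x_s/\sqrt N$ and of the $m_s/\sqrt N$. Then $\Gamma=\mathbb E_yxx^\top$ has $\|\Gamma\|_F=o(1)$. Put $F_u=\exp(i(ux+m)\cdot\xi)$. We have
$$\partial_u\mathbb E_\xi F_u=-\mathbb E_\xi\big[x^\top\tau(ux+m)F_u\big].$$
By (b2), both $x^\top\tau m$ and $x^\top\tau x-\operatorname{Tr}(\tau\Gamma)$ tend to zero in $L^2$. Applying the identity to the components of $\Gamma\xi F_u$ gives
$$\mathbb E_\xi[\operatorname{Tr}(\tau\Gamma)F_u]=\mathbb E_\xi[\xi^\top\Gamma\xi\,F_u]+O(\|\Gamma\|_F).$$
The Poincaré inequality gives $\operatorname{Var}(\xi^\top\Gamma\xi)\le4\|\Gamma\|_F^2$.

Hence $\partial_u\mathbb E_\xi F_u=-u\operatorname{Tr}(\Sigma\Gamma)\,\mathbb E_\xi F_u+o(1)$ in $L^1(y)$. Integrating from $0$ to $1$ identifies the characteristic function. The laws are tight because their second moments are bounded. ∎

## Appendix D. The orbit remains uncertain

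Call a time *regular* if the empirical law of $h(t)$ is within $\epsilon$ of $\mathcal N(0,1)$. Call it *fresh* if it is uncertain and the next $n_0$ times are regular.

By B.2, the hypothesis of Lemma B2 holds w.o.p. at every fresh time. Since $d(\mathcal L_s,\mathcal N(0,1))\le K\sqrt{\theta_s}$, there is $n_1=n_1(\delta)$ such that, for any fixed $n$, w.o.p.
$$t\text{ fresh}\ \Longrightarrow\ t+n_1,\dots,t+2n\text{ are regular}.\tag{D1}$$

**The realised path is improbable.** We claim that there is $c_1>0$, depending on $\alpha_0$ but not on $\delta$, with the following property. For even $n\ge n(\delta)$, w.o.p. at each fresh time the realised path $\sigma(t+1),\dots,\sigma(t+n+1)$ has probability at most $e^{-c_1nN}$ given $\mathcal F_t$.

This probability is the product over $i$ of the $\mu_{i,t}$-probability of the sign constraints which the path imposes on row $i$. We keep only the constraints on $h_i(t+s)$ with $n/2<s\le n$.

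Apply Lemma C1 to every $\mu_{i,t}$. The set of $y\in\mathcal Y$ for which its conclusion holds for at least $3N/4$ rows has probability $1-o(1)$. W.o.p. the true $y$ is within $N^{2/3}$ of this set. By (B2), for those rows the fields along the realised path have, under $\mu_{i,t}$, a law within $o(1)$ of that of $\omega+B+g$. Here $\omega$ is the vector of posterior means.

W.o.p. the posterior mean of the off-diagonal part of $J$ has norm at most $4$. So at least $N/2$ of those rows also have $|\omega|^2\le32n$.

For large $n$, (3), (10) and (b3) give $\mathbb E|B|^2\le1$ and $cI\preceq V\preceq KI$, with constants independent of $\delta$. Write $g=g'+\sqrt c\,g''$, where $g''$ is an independent standard Gaussian vector. By concentration, $|\omega+B+g'|\le K\sqrt n$ except with probability $2e^{-n/2}$.

On that event at least $n/4$ coordinates of $\omega+B+g'$ are bounded by a constant. Each of them meets its constraint with conditional probability at most $1-c$, independently. So each of these $N/2$ rows contributes a factor at most $e^{-2c_1n}$, which proves the claim.

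**Counting predictable paths.** Choose $\delta$ with $H_2(3\delta)<c_1/4$. Then choose $n\ge\max(n_0,n_1,n(\delta))$ with $n_1\log2<c_1n/4$.

At a time which is not uncertain, w.o.p. at most $3\delta N$ spins differ from their more probable value. Suppose $t$ is fresh and none of $t+n_1,\dots,t+n$ is uncertain. Then w.o.p. the path belongs to an $\mathcal F_t$-measurable list of at most
$$\exp\big(N[n_1\log2+nH_2(3\delta)]\big)\le e^{c_1nN/2}$$
paths. Those with probability at most $e^{-c_1nN}$ have exponentially small total probability. So w.o.p. one of these times is uncertain, and by (D1) it is fresh.

**Induction.** Time $0$ is uncertain. Apply the proof of Lemma B1 with $G=J$, $y=\sigma(0)$ and all parameters zero, and use (B3) to remove the diagonal. It shows that the first $2n$ times are regular w.o.p.

By induction and a union bound, w.o.p. fresh times have gaps at most $n$ and all times are regular. Hence every uncertain time is fresh. This proves (a) and (b) of Proposition 3.

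For (c), let $\mathcal B_t^+\supset\mathcal B_t$ be obtained by treating row 1 like the other rows. The conditional law of $y$ is unchanged. By (B2), (B4) and item 4 of Lemma B1,
$$N^{-1}\sum_id\big(\operatorname{Law}(h_i(t+s)\mid\mathcal B_t^+),\mathcal N(0,1)\big)\le K\rho^s+o(1).$$
The construction of $\mathcal B_t^+$ is symmetric in the sites, so the bound holds in expectation for $i=1$. Jensen's inequality passes it to $\mathcal B_t$. ∎

## Appendix E. Details of the calculation of the free energy

Put $\mathcal D_{t,n}=N\,\mathbb E[f_{t+n}(r)-f_t(r)\mid\mathcal F_t,M]$. We verify three properties.

- **(E1)** $0\le\mathcal D_{t,1}\le K$, and $|f_{t'}-f_t|\le K|t'-t|/N$ up to an error which is $o(1)$ in $L^1$.
- **(E2)** At an uncertain time $t$, replacing $M$ by $\bar M$ changes $f_{t'}$ and its gradient by $o(1)$, for all $t'\le t$.
- **(E3)** At an uncertain time $t$,
$$\big|n^{-1}\mathbb E[\mathcal D_{t,n}\mid\mathcal B_t]-\mathcal H(v_0)\big|\le K\sum_{k\ge1}v_k^2+\mathrm{err}.$$

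Here and below, $\mathrm{err}$ denotes a term with $\lim_n\limsup_N\sup_t\mathbb E|\mathrm{err}|=0$.

### E.1 These properties imply Proposition 1

Take a subsequence which converges on a countable dense set of $(\alpha,r)$. By (E1) the limit $f$ is Lipschitz in $\alpha$. Since $v$ is Lipschitz in $r$ and $|v_k|\le K\rho^k$, difference quotients show that $v$ is asymptotically equicontinuous in $\alpha$. So the convergence extends to all $(\alpha,r)$.

Let $\chi\ge0$ be a bounded Lipschitz function of finitely many values of $f$ at times up to $\alpha_1N$. Cut $[\alpha_1N,\alpha_2N]$ into intervals of length $n+n_*$. In each interval use the window of length $n$ which starts at its first uncertain time. By (E1), the remaining steps contribute $O(1/n)$ to $\mathbb E[\chi(f_{\lfloor\alpha_2N\rfloor}-f_{\lfloor\alpha_1N\rfloor})]$.

The event that a window starts at $t$ belongs to $\mathcal F_t$. By (E2), $\chi$ is $\mathcal B_t$-measurable up to $o(1)$, so (E3) applies. Let $N\to\infty$ and then $n\to\infty$. We find that both processes
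$$\pm\Big(f(\alpha,r)-\int_0^\alpha\mathcal H(v_0)\Big)-K\int_0^\alpha\sum_{k\ge1}v_k^2$$
are supermartingales. Their paths are Lipschitz, so their martingale parts are constant and they are nonincreasing. This is (8).

### E.2 Proof of (E1) and (E2)

Property (E2) follows from (5) and $\|\Lambda_r(M)-\Lambda_r(\bar M)\|_F\le K$.

Condition on $(\mathcal F_t,M)$. The labels $\ell=(\sigma_1(t+1),\dots,\sigma_1(t'))$ are then a function of $w$. The chain rule gives
$$\mathcal D_{t,t'-t}=H(\ell)+\mathbb E\,\mathcal I(\mu_{t'},\Lambda)-\mathcal I(\mu_t,\Lambda)=H(\ell\mid Y).\tag{13}$$

Let $\iota_t=\log[p(Y\mid w)/p(Y\mid\mathcal F_t,M)]$. The logarithm of a log-concave density on $\mathbb R^N$ has variance at most $KN$ under that density [22]. Hence $\iota_t=\mathcal I(\mu_t,\Lambda)+O(\sqrt N)$ in $L^2$. Applying Bayes' rule to $\iota_{t'}-\iota_t$ gives
$$N(f_{t'}-f_t)=-\log\mathbb P(\ell\mid Y,\mathcal F_t,M)+O(\sqrt N)\quad\text{in }L^2 .$$
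The first term is nonnegative, and it exceeds $(t'-t)\log2+x$ with probability at most $e^{-x}$. This proves (E1).

### E.3 Proof of (E3)

**Freezing the channel.** Take $t'=t+n$. By (5), the gradient of (13) in $\Lambda$ is
$$-\tfrac12\mathbb E\operatorname{Cov}\big(\mathbb E[w\mid Y,\ell]\,\big|\,Y\big).$$
This covariance has norm at most one. By (2) its trace is at most $2n\log2$. So replacing $\Lambda_r(M)$ by $\Lambda_r(\bar M)$ changes (13) by $O(\sqrt n)$.

We make this replacement and condition on $\mathcal B_t$. Now $y$ is independent of $(w,Y)$. We must compute $H(\ell\mid\mathcal A)$, where $\mathcal A=\sigma(y,Y)$ and $\ell_s=\sigma_1(t+s)$.

**Gaussian fields.** Put $\xi=w-\mathbb E[w\mid Y]$. Each of the $2^n$ label sequences defines an orbit from $y$. By (b1) and $\Sigma\preceq I$,
$$h_1(t+s)=\omega_s+\xi\cdot x_s/\sqrt N+o(1)$$
in probability, where $\omega_s$ is a function of $(y,Y,\ell_1,\dots,\ell_s)$.

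Apply Lemma C1 given $Y$. The entries of $V$ have the form $\operatorname{Tr}(\Sigma\Gamma)$ with $\|\Gamma\|_F=o(1)$. Their gradient in $Y$ is $\Lambda^{1/2}\operatorname{Cov}(\xi^\top\Gamma\xi,\xi\mid Y)$, whose norm is at most $K\|\Gamma\|_F$. By the Poincaré inequality for $Y$, we may replace $\Sigma$ by $\bar\Sigma$ in $V$.

Call $s$ *late* if $\sqrt n<s<n$. For late indices, (b3) gives
$$V_{ss'}=v_{|s-s'|}+O(\rho^{\sqrt n})+o(1).$$
By (10), this block is at least $cI$ for large $n$.

We can therefore couple the labels, with probability $1-o(1)$, to labels which obey
$$\ell_{s+1}=\operatorname{sign}(\omega_s+B_s+g_s)\qquad(s\text{ late}),$$
where $g$ is exactly Gaussian and independent of $(\mathcal A,B)$. Indeed, $g_s$ has a bounded density and there are only finitely many label sequences. The entropy changes by $o(1)$.

**Innovations.** Write $g_s=\hat g_s+\sqrt{v_s'}\,Z_s$, where $\hat g_s$ is the regression on the earlier late coordinates. Then
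$$v'_s\ge c,\qquad v_s'=v_0-\mathbb E\hat g_s^2+\mathrm{err},\qquad\mathbb E\hat g_s^2\le K\sum_{k\ge1}v_k^2+\mathrm{err}.$$

Let $\mathcal A_s$ be generated by $\mathcal A$, $B$, the at most $\sqrt n+1$ early labels, and the earlier innovations $Z_{s'}$. It determines $\ell_1,\dots,\ell_s$. The chain rule gives
$$\sum_{s\text{ late}}I(Z_s;\mathcal A_s)\le(\sqrt n+1)\log2 .$$
By Pinsker's inequality, for all but $o(n)$ values of $s$ the joint law of $(Z_s,\mathcal A_s)$ is close in total variation to the product law. The conditional entropy of a binary variable is uniformly continuous in total variation. So, at a cost $\mathrm{err}$, we may compute each term as if $Z_s$ were independent of $\mathcal A_s$.

Put $\omega_s'=\omega_s+B_s+\hat g_s$. By Proposition 3(c), the law of $\omega_s'+\sqrt{v_s'}Z_s$ is close to $\mathcal N(0,1)$. By deconvolution, $\omega_s'$ is close in law to $\mathcal N(0,1-v_s')$. Thus
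$$H(\ell_{s+1}\mid\mathcal A_s)=\mathcal H(v_s')+\mathrm{err}.$$
The relative entropy of two Gaussians with equal variance gives
$$H(\ell_{s+1}\mid\mathcal A_s)\le H(\ell_{s+1}\mid\mathcal A,\ell_{\le s})\le H(\ell_{s+1}\mid\omega_s)\le H(\ell_{s+1}\mid\mathcal A_s)+\frac{\mathbb E(\omega_s'-\omega_s)^2}{2v_s'} .$$
Finally, $\mathbb E(\omega_s'-\omega_s)^2=\mathbb E\hat g_s^2+\mathrm{err}$ by (b3). Summing over late $s$ proves (E3), since the early labels carry entropy $O(\sqrt n)$. ∎

**Prediction.** Take $r=0$. The first part of the proof of Theorem 1 gives $v_k\to0$ for $k\ge1$, so $\omega_s'-\omega_s$ is negligible. Conditioning on $\mathcal B_t$ and $y$ does not change the posterior of row 1. The optimal error for $\ell_{s+1}$ therefore lies between the errors of $\operatorname{sign}\omega_s'$ and $\operatorname{sign}\omega_s$, up to $\mathrm{err}$. Both equal $\pi^{-1}\arcsin\sqrt{v_0}+\mathrm{err}$. Summing over windows and sites gives the stated formula.

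## Appendix F. The mean field estimator

Let $\Xi=X_+-aMX$ and fix $\lambda,\vartheta>0$. Let $\mathbf z_t\in\mathbb R^{2N}$ consist of column $t$ of $X$ followed by column $t$ of $\sqrt\vartheta\,\Xi$. The matching covariances of the linear process are
$$\mathbf A_0=C\oplus\vartheta(1-a^2)I,\qquad\mathbf A_k=\begin{pmatrix}A_k&\sqrt\vartheta(1-a^2)(aM)^{k-1}\\0&0\end{pmatrix}\quad(k\ge1).$$
Redefine
$$\Lambda_r=(\lambda I\oplus I)+\tfrac12\sum_{k\ge0}r_k(\mathbf A_k+\mathbf A_k^\top),\qquad f_t(r)=\frac1{2N}\log\det\Big(\Lambda_r+\sum_{s<t}\mathbf z_s\mathbf z_s^\top\Big),$$
for bounded $r$ such that $\Lambda_r\succeq\frac12\min(\lambda,1)I$ for every stable matrix. With $\Sigma$ the inverse of the matrix in the determinant, $v_k=\operatorname{tr}(\Sigma\mathbf A_k)$.

We check (E1)–(E3) with $\mathcal H(v)=\frac12\log(1+v)$. Property (E1) holds pathwise. In the coordinates $(\sigma(s),\sigma(s+1))$, the matrix $M$ enters only through the transformed $\Lambda_r$, which is Lipschitz in Frobenius norm. This gives (E2). The inverses at times $t$ and $t+n$ differ by a bounded matrix of rank at most $n$. So replacing $M$ by $\bar M$ changes $N(f_{t+n}-f_t)$ by $O(\sqrt n)$.

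After this replacement the increment is $\frac12\log\det(I+V)$, where $V_{ss'}=\mathbf z_{t+s}^\top\Sigma\mathbf z_{t+s'}$. By Proposition 3(b), the late entries are $v_{|s-s'|}+O(\rho^{\sqrt n})+o(1)$ in probability. The early indices contribute $O(\sqrt n)$. Each Cholesky pivot of the late block of $I+V$ equals $1+v_0+O(\sum_{k\ge1}v_k^2)+\mathrm{err}$. This gives (E3).

Lemma 2 and (11) now yield, in probability,
$$2f_T(0)\to\int\log(\lambda+Rs)\,\nu(ds)+\log\big(1+R\vartheta(1-a^2)\big)+\alpha\log\frac\alpha R+R-\alpha,\tag{14}$$
where $R>0$ is the unique stationary point of the right side. The same proof applies with either block omitted.

Put $P_\lambda=\Xi(I+X^\top X/\lambda)^{-1}\Xi^\top$. The Schur complement gives
$$2f_T(0)=\operatorname{tr}\log(\lambda+XX^\top)+\operatorname{tr}\log(I+\vartheta P_\lambda).$$
By concavity we may differentiate (14) at $\vartheta>0$. To reach $\vartheta=0$ we use $P_\lambda\preceq\Xi\Xi^\top$, which gives
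$$0\le\operatorname{tr}\big[P_\lambda-P_\lambda(I+\vartheta P_\lambda)^{-1}\big]\le\operatorname{tr}\big[\Xi\Xi^\top-\Xi\Xi^\top(I+\vartheta\Xi\Xi^\top)^{-1}\big].$$
The right side has limit $O(\vartheta)$. Indeed, Proposition 3 gives $\operatorname{tr}\Xi\Xi^\top\to\alpha(1-a^2)$, and the second term is the derivative of (14) with the first block omitted. Hence
$$\operatorname{tr}P_\lambda\to(1-a^2)R(\lambda),\qquad R(\lambda)=\alpha-1+\lambda\int\frac{\nu(ds)}{\lambda+R(\lambda)s}.$$

The left side is concave in $\lambda$, so its derivative converges as well:
$$N^{-1}\|\Xi X^\top(\lambda+XX^\top)^{-1}\|_F^2\to(1-a^2)R'(\lambda).$$
For $\alpha>1$ we have $R'(0+)=C_{-1}/(\alpha-1)$. Finally,
$$\hat J_\lambda-M=a^{-1}\Xi X^\top(\lambda+XX^\top)^{-1}-\lambda M(\lambda+XX^\top)^{-1}.$$
The last term has squared Frobenius norm at most $KN\lambda\operatorname{tr}(\lambda+XX^\top)^{-1}$. By (14) with the second block omitted, this trace tends to $\int(\lambda+Rs)^{-1}\nu(ds)\le C_{-1}/(\alpha-1)$. Since $\|M-J\|_F=O(1)$ and $(1-a^2)/a^2=\pi/2-1$, Theorem 2 follows. ∎

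## Appendix G. Learning with feedback

The observations carry at most $NT\log2$ nats about $J$. The Gaussian rate distortion bound gives $\frac12N^2\log(1/\varepsilon_N)\le NT\log2$, which is the lower bound.

Under the median policy, the posteriors remain independent and strongly log-concave, and each cell has Gaussian mass $2^{-t}$. The pattern $(\sigma_j(t))_{j\ge2}$ is uniform and independent of $(\mathcal F_{t-1},w)$, hence of $\mu_t$.

Put $f_t(r)=[\mathcal I(\mu_t,rI)+t\log2]/N$ and $v(r)=2f_t'(r)$. A uniform pattern satisfies (b2), so Lemma C1 applies. Under $\mu_t$, the field minus its median is asymptotically $\mathcal N(0,v(0))$. Given $Y$ it is asymptotically Gaussian with variance $v(r)$, as in E.3. By deconvolution and (13), the one step drift averaged over the pattern is $\mathcal H(v(r)/v(0))+o(1)$.

The proof of (E1) is unchanged. The martingale argument of E.1, now without windows, shows that every subsequential limit satisfies
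$$\partial_\alpha f=\mathcal H\big(v/\varepsilon(\alpha)\big),\qquad\varepsilon(\alpha)=v(\alpha,0),\qquad f(0,r)=\tfrac12\log(1+r).$$
The proof of Lemma 2 applies to this time dependent equation. It gives $v=p=1/(1+R)$ along
$$r(\alpha)=R-2\int_0^\alpha\mathcal H'\big(p/\varepsilon(s)\big)\frac{ds}{\varepsilon(s)},$$
as long as $r(\alpha)\ge0$.

By (7) and continuity, we can choose $R$ so that $r(\alpha)=0$. Then $p=\varepsilon(\alpha)$. With $z_s=p/\varepsilon(s)\le1$ we obtain
$$2\int_0^\alpha z_s\mathcal H'(z_s)\,ds=pR\le1,\qquad\alpha\log2=\frac12\log\frac1{\varepsilon(\alpha)}+\int_0^\alpha\big[\mathcal H(z_s)-z_s\mathcal H'(z_s)\big]ds .$$
By (7), $\mathcal H(z)\le Kz\mathcal H'(z)$ on $(0,1]$ with an absolute constant. The last integral is therefore bounded by an absolute constant, and $\varepsilon(\alpha)\le K4^{-\alpha}$. ∎

## References

[1] L. Bachschmid-Romano and M. Opper, *J. Stat. Mech.* (2015) P09016; arXiv:1508.05865.

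[2] M. Mézard and J. Sakellariou, *J. Stat. Mech.* (2011) L07001.

[3] M. Opper and D. Haussler, *Phys. Rev. Lett.* **66** (1991) 2677.

[4] W. Tarkowski and M. Lewenstein, *J. Phys. A* **26** (1993) 3669.

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, *PNAS* **116** (2019) 5451.

[6] D. Tieplova, S. Lahiry and J. Barbier, arXiv:2501.13625.

[7] M. E. Mallory, K. H. Huang and M. Austern, arXiv:2502.15752.

[8] U. Bastolla and G. Parisi, arXiv:cond-mat/9708215.

[9] J.-C. Mourrat, *Ann. H. Lebesgue* **4** (2021) 453.

[10] E. Bolthausen, *Commun. Math. Phys.* **325** (2014) 333.

[11] P. Diaconis and D. Freedman, *Ann. Statist.* **12** (1984) 793.

[12] S. Chatterjee, *Probab. Theory Relat. Fields* **143** (2009) 1.

[13] D. G. Clark, arXiv:2604.23489.

[14] L. Caffarelli, *Commun. Math. Phys.* **214** (2000) 547.

[15] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).

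[16] G. Reeves, H. Pfister and A. Dytso, Mutual information as a function of matrix SNR for linear Gaussian channels, *Proc. IEEE ISIT* (2018).

[17] J. Mingo and R. Speicher, *Free Probability and Random Matrices* (Springer, 2017).

[18] J. A. Zavatone-Veth, arXiv:2606.31944.

[19] H. S. Seung, M. Opper and H. Sompolinsky, Query by committee, *Proc. COLT* (1992) 287.

[20] R. Baraniuk, S. Foucart, D. Needell, Y. Plan and M. Wootters, *IEEE Trans. Inf. Theory* **63** (2017) 3368.

[21] Z. D. Bai and Y. Q. Yin, *Probab. Theory Relat. Fields* **73** (1986) 555.

[22] S. Bobkov and M. Madiman, *Ann. Probab.* **39** (2011) 1528.
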